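\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}

\title{On the cost of testing optimality in regularized\\ Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regularized Markov decision process, the suboptimality of a policy bounds its expected Bregman divergence to the optimal policy, with equality if the optimal policy is interior. We determine how far this structure helps in deciding from trajectories whether a given policy is optimal. If the policy lies on the boundary of the simplex at $b$ of the $S$ states, then $\Theta(S^{2/3}+b/\log(b+2))$ episodes are necessary and sufficient at fixed accuracy and discount. For entropy regularization, where equality always holds, we find the exact exponent when the cumulative KL-divergence to the optimal policy is at most $\theta\log S$ and the horizon is polylogarithmic: the worst-case cost is $S^{\min\{1,(2+4\theta)/3\}+o(1)}$. The lower bounds allow arbitrary adaptive exploration.
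\end{abstract}

Take an MDP with a set $\Sc$ of $S$ states, a finite set $\Ac$ of at least two actions, transition kernel $P$, reward $r$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Until we turn to entropy, the regularizer $\Omega$ is strictly convex and continuously differentiable on the simplex $\Delta(\Ac)$. Its Bregman divergence is $D_\Omega(x,y)=\Omega(x)-\Omega(y)-\nabla\Omega(y)^\top(x-y)$. Writing $\pi_s=\pi(s,\cdot)$, the regularized values of a policy $\pi$ solve
\[
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^\pi(s'),\qquad
V^\pi(s)=\pi_s^\top Q^\pi(s,\cdot)-\Omega(\pi_s).
\]
Let $P^\pi$ be the state transition matrix of $\pi$, and let $\mu^\pi$ be its discounted state distribution, so that $(\mu^\pi)^\top(I-\gamma P^\pi)=(1-\gamma)\rho^\top$. Let $\pi^\star$ be the unique optimal policy, with value $V^\star$, and put $\gap(\pi)=\Expect_{s\sim\rho}(V^\star(s)-V^\pi(s))$. O'Donoghue \cite{od} proved that
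\begin{equation}\label{e-source}
\Expect_{s\sim\mu^\pi}D_\Omega(\pi_s,\pi^\star_s)\le(1-\gamma)\gap(\pi),
\end{equation}
with equality if every $\pi^\star_s$ is in the relative interior of the simplex.

An equality leaves no constant to sharpen, so we ask how far it can be put to use. It suggests that suboptimality can be detected along the trajectories of $\pi$ without learning the MDP. We measure how cheap such detection can be, and whether the interior condition matters for it.

A \emph{tester} knows $\pi$, $\Omega$, $r$ and $\gamma$, but not $P$ or $\rho$. In each episode it starts at a fresh state drawn from $\rho$ and takes any finite number of actions, which may depend on everything it has seen. With probability at least $2/3$, it must accept if $\pi=\pi^\star$ and reject if $\gap(\pi)\ge\epsilon$. With $e_a$ the $a$th vertex of the simplex, define
\[
\ell(s,a)=\Omega(\pi_s)+\nabla\Omega(\pi_s)^\top(e_a-\pi_s),\qquad \tilde r=r-\ell .
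\]
Let $N(\pi,\epsilon)$ be the least number of episodes that suffices for all MDPs with $|\tilde r|\le1$. Since $\ell$ is bounded, this amounts to assuming bounded rewards and choosing units. Call $s$ a \emph{boundary state} if $\pi_s$ has a zero entry, and let $\Bc$ be the set of boundary states. Finally, put
\[
A(s,a)=Q^\pi(s,a)-\ell(s,a)-V^\pi(s),\qquad M(s)=\max_aA(s,a).
\]
The first lemma restates the argument behind \eqref{e-source} in the form we need.

\begin{lem}\label{l-linear}
The function $A$ is the unregularized advantage of $\pi$ for the reward $\tilde r$. For every policy $\pi'$,
\begin{equation}\label{e-pdl}
(1-\gamma)\Expect_{s\sim\rho}\big(V^{\pi'}(s)-V^\pi(s)\big)
=\Expect_{s\sim\mu^{\pi'}}\big((\pi'_s)^\top A(s,\cdot)-D_\Omega(\pi'_s,\pi_s)\big).
\end{equation}
Moreover, $\pi=\pi^\star$ if and only if $A\le0$, and in that case $A(s,\cdot)=0$ for all $s\notin\Bc$.
\end{lem}
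\begin{proof}
Since $\Omega(x)=x^\top\ell(s,\cdot)+D_\Omega(x,\pi_s)$, we have
\begin{equation}\label{e-return}
V^{\pi'}(s)=\Expect^{\pi'}_s\sum_{t\ge0}\gamma^t\big(\tilde r(s_t,a_t)-D_\Omega(\pi'_{s_t},\pi_{s_t})\big).
\end{equation}
Taking $\pi'=\pi$ gives the first claim. Hence $\pi_s^\top A(s,\cdot)=0$ and $0\le M\le2/(1-\gamma)$. The performance difference lemma \cite{kl} for the reward $\tilde r$ then gives \eqref{e-pdl}. If $A\le0$, then \eqref{e-pdl} shows that $\pi$ is optimal from every initial state. Conversely, $A(s,a)=(Q^\pi(s,\cdot)-\nabla\Omega(\pi_s))^\top(e_a-\pi_s)$, which is nonpositive for $\pi=\pi^\star$ by first-order optimality. The last claim follows from $\pi_s^\top A(s,\cdot)=0$.
\end{proof}

Given any policy $\pi'$, one episode yields a \emph{labelled sample} $(s,a,Y)$ in which $s\sim\mu^{\pi'}$, the action $a$ is uniform, $Y\in\{\pm1\}$, and
\begin{equation}\label{e-label}
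\Expect[Y\mid s,a]=f(s,a):=\tfrac{1-\gamma}{2}A(s,a).
\end{equation}
To obtain it, call a time geometric if it equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. Run $\pi'$ for a geometric time to reach $s$, and draw $a$ and a fair sign $\zeta$. Play $a$ if $\zeta=1$ and an action from $\pi_s$ otherwise, and follow $\pi$ from then on. Read $\tilde r$ at an independent geometric time counted from $s$, and draw $Y$ with mean $\zeta\tilde r$. The laws of $(s,a,Y)$ and $(s,a,-Y)$ are at $\ell_1$ distance $2\Expect|f|$.

Our upper bounds use two published results about a pair of unknown distributions on $d\ge2$ points. Each holds with probability $2/3$, which repetition raises to any constant below one.
\begin{itemize}
\item[(T)] Equality can be distinguished from $\ell_1$ distance at least $\delta$ with $O(d^{2/3}\delta^{-4/3}+d^{1/2}\delta^{-2})$ samples from each distribution \cite{cdvv}.
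\item[(E)] For fixed $\delta>0$, the $\ell_1$ distance can be estimated to within $\delta$ with $O(d/\log d)$ samples from each distribution \cite{vv}.
\end{itemize}
The lower bounds rest on two lemmas, both proved in the appendix. The first concerns a one-sided hypothesis.

\begin{lem}\label{l-sign}
Let $\lambda$ be an unknown law of $(s,Y)$ on $\{1,\dots,b\}\times\{\pm1\}$, and let $g(s)=\Expect[Y\mid s]$. There is a universal $c>0$ such that, for all large $b$, no algorithm using $cb/\log b$ samples distinguishes the case $g\le0$ from the case $\lambda(g(s)=1)\ge2^{-15}$ with probability $2/3$.
\end{lem}

The second concerns the following \emph{batch experiment}. Fix positive integers $n,K,W$ and $p\in(0,1/4]$, and let $m=10nK^2$. Among $W+m$ \emph{probe states}, a uniformly random set of $W$ are \emph{signals} and the rest are \emph{decoys}. Each of $n$ batches is marked independently with probability $p$. A marked batch consists of $K$ independent uniform signals, and an unmarked batch of $K$ independent uniform decoys. Every draw carries a label. Under $\mathsf H_0$ the labels are independent fair signs. Under $\mathsf H_1$ the decoys behave in the same way, but each signal $x$ receives one fair sign $\sigma_x$ and always shows it. The observer sees the states and labels in each batch, but neither the marks nor the set of signals.

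\begin{lem}\label{l-batch}
The laws of the observations under $\mathsf H_0$ and $\mathsf H_1$ are within total variation distance $3/20$ if
\begin{equation}\label{e-batch}
n\le\min\left\{\frac{W}{20K^2},\ \frac{W^{2/3}}{100(Kp)^{4/3}}\right\}.
\end{equation}
\end{lem}

The first main result gives the cost of testing for every policy.

\begin{thm}\label{t-boundary}
Fix $\Ac$, $\Omega$ and $\gamma$. There is $\epsilon_0>0$ such that for each $\epsilon\in(0,\epsilon_0]$, all large $S$, and every policy $\pi$ with $b$ boundary states,
\[
N(\pi,\epsilon)=\Theta\left(S^{2/3}+\frac{b}{\log(b+2)}\right).
\]
The constant in the lower bound is universal. The constant in the upper bound depends only on $|\Ac|$, $\gamma$ and $\epsilon$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Draw labelled samples with $\pi'$ the uniform policy. Choose an integer $T\ge0$ with $\gamma^T\le(1-\gamma)^2\epsilon/4$. The law of $s_t$ under $\pi^\star$ is at most $|\Ac|^t$ times its law under $\pi'$. So if $\gap(\pi)\ge\epsilon$, then \eqref{e-pdl} gives
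\[
(1-\gamma)\epsilon\le\Expect_{\mu^{\pi^\star}}M\le|\Ac|^T\,\Expect_{\mu^{\pi'}}M+(1-\gamma)\epsilon/2 .
\]
By \eqref{e-label}, $\Expect f_+\ge\delta:=(1-\gamma)^2\epsilon|\Ac|^{-T-1}/4$. Thus one of $\Expect[|f|\one_{s\notin\Bc}]$ and $\Expect[f_+\one_{s\in\Bc}]$ is at least $\delta/2$. If $\pi=\pi^\star$, both vanish by Lemma~\ref{l-linear}.

For the first quantity, replace every sample with $s\in\Bc$ by a dummy symbol, and apply (T) to the laws of $(s,a,Y)$ and $(s,a,-Y)$, using separate episodes for the two. This takes $O(S^{2/3})$ episodes. For the second, replace the samples with $s\notin\Bc$ by the dummy symbol. The two laws now live on $2b|\Ac|+1$ points. If $z$ is their $\ell_1$ distance, then $\Expect[f_+\one_{s\in\Bc}]=z/4+\Expect[Y\one_{s\in\Bc}]/2$. By (E) and an empirical mean, this can be estimated to within $\delta/5$ from $O(1+b/\log(b+2))$ episodes. Reject if (T) rejects or if the estimate exceeds $\delta/4$.

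\emph{Lower bound.} Reserve two absorbing states, the \emph{sinks} $+1$ and $-1$, at which $\tilde r=+1$ and $\tilde r=-1$. Let $\tilde r=0$ elsewhere. At each other state $s$, let $a_s$ be an action of least probability under $\pi_s$. Given a law $\lambda$ of $(s,Y)$ on these states, let $\rho$ be its first marginal, and let $g(s)=\Expect[Y\mid s]$, with $g=0$ off the support. Action $a_s$ leads to a sink with mean $g(s)$, and every other action leads to a uniformly random sink. An episode of any tester can then be simulated from one sample of $\lambda$.

In this MDP $A=0$ at the sinks, and elsewhere
\[
A(s,a)=\frac{\gamma}{1-\gamma}\,g(s)\big(\one_{a=a_s}-\pi(s,a_s)\big).
\]
So $\pi=\pi^\star$ whenever $g\le0$ on $\Bc$ and $g=0$ off $\Bc$. If $g(s)=1$, then $A(s,a_s)\ge\gamma/2$. By \eqref{e-pdl}, replacing $\pi_s$ by $\pi_s+t(e_{a_s}-\pi_s)$ raises the value at $s$ by at least $t\gamma/2-o(t)$. The remainder is uniform in $\pi_s$ because $\nabla\Omega$ is uniformly continuous. Hence $\gap(\pi)\ge c_0\lambda(g(s)=1)$ for some $c_0=c_0(\Omega,\gamma)>0$. Put $\epsilon_0=2^{-15}c_0$.

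Applying Lemma~\ref{l-sign} to the boundary states other than the sinks gives a lower bound of order $b/\log b$ for large $b$. For the other term, use the batch experiment with $K=1$, $p=1/4$ and $W=\lfloor S/2\rfloor$, and let $n$ be the largest integer satisfying \eqref{e-batch}. It has order $S^{2/3}$. Given the signals and their signs, the observations are independent samples from a law $\lambda$. Under $\mathsf H_0$ we have $g=0$. Under $\mathsf H_1$ we have $\lambda(g(s)=1)\ge1/16$ with probability $1-o(1)$. The acceptance probabilities of a correct tester therefore differ by at least $1/3-o(1)$. By Lemma~\ref{l-batch}, it needs more than $n$ episodes.
\end{proof}

The two cases of \eqref{e-source} are thus separated by a factor of $S^{1/3}/\log S$ in the cost of testing, and no other choice of divergence or statistic can close this separation.

Now let $\Omega(x)=\tau\sum_ax_a\log x_a$ with $\tau>0$, and let $\pi$ have full support. Then $\ell=\tau\log\pi$ and $D_\Omega=\tau\,\mathrm{KL}$, and Lemma~\ref{l-linear} and \eqref{e-label} remain valid. Let $N_\beta(\pi,\epsilon)$ be the cost of testing under the promise
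\[
\|V^\star-V^\pi\|_\infty\le\beta\tau .
\]
Here \eqref{e-source} is an equality, so the promise says exactly that the expected discounted sum of $\mathrm{KL}(\pi_s\,\|\,\pi^\star_s)$ along $\pi$ is at most $\beta$ from every state. The second main result shows how the cost grows with this divergence.

\begin{thm}\label{t-entropy}
Let $\Lambda=e^\beta/\epsilon$. There are universal constants $C,c,S_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] For every $\pi$ with full support,
\[
N_\beta(\pi,\epsilon)\le\frac{C|\Ac|^{5/2}}{(1-\gamma)^4}\left(S^{2/3}\Lambda^{4/3}+S^{1/2}\Lambda^2\right).
\]
The tester departs from $\pi$ at most once per episode.
\item[(b)] Let $\pi$ be uniform on two actions. If $S\ge S_0$, $\beta\ge4$, $\epsilon\le\tau/512$ and $1-\gamma\le\min\{\beta^{-2},(\beta\tau)^{-1}\}$, then
\[
N_\beta(\pi,\epsilon)\ge\frac{c}{\log^3S}\min\left\{S,\ S^{2/3}(\tau\Lambda)^{4/3}\right\}.
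\]
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $G=V^\star-V^\pi$ and $F=e^{G/\tau}-1$. The soft Bellman equation and convexity of the exponential give
\[
e^{G(s)/\tau}=\sum_a\pi(s,a)e^{(A(s,a)+\gamma (PG)(s,a))/\tau}\le e^{M(s)/\tau}\big(1+\gamma (P^\pi F)(s)\big).
\]
Since $e^{G/\tau}-e^{(G-M)/\tau}\le e^\beta M/\tau$, it follows that $(I-\gamma P^\pi)F\le e^\beta M/\tau$. Averaging over $\mu^\pi$ and using $G\le\tau F$, we obtain
\[
(1-\gamma)\gap(\pi)\le e^\beta\,\Expect_{\mu^\pi}M .
\]
Draw labelled samples with $\pi'=\pi$. If $\pi=\pi^\star$, the laws of $(s,a,Y)$ and $(s,a,-Y)$ coincide. If $\gap(\pi)\ge\epsilon$, their $\ell_1$ distance is at least $(1-\gamma)^2/(|\Ac|\Lambda)$. Apply (T) with $d=2S|\Ac|$.

(b) We place the batch experiment behind a random maze. The optimal policy can steer through the maze to the signals, while a tester cannot return to any exit more than logarithmically often.

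\emph{Parameters.} Let $\kappa=\max\{4\epsilon/\tau,S^{-1/4}\}$, which is at most $1/128$. Let $L\ge0$ be the largest integer with
\[
(L+1)\log2\le\beta-3\qquad\text{and}\qquad p:=\kappa2^{-L}\ge S^{-1/4}.
\]
By maximality, $p\le\max\{2S^{-1/4},16e^3/(\tau\Lambda)\}$. Put $W=\lfloor S/(L+3)\rfloor$ and $K=\lceil\log_2S\rceil$. Since $2^L\le S^{1/4}$, for large $S$ we have $L+1\le K$ and $pW\ge128(L+1)$. Let $n$ be the largest integer satisfying \eqref{e-batch}. It is at least the claimed bound, so we show that $n$ episodes do not suffice.

\emph{The MDP.} The actions are $\pm1$. There are layers $0,\dots,L$ of $W$ states each, and $\rho$ is uniform on layer $0$. Each state-action pair in a layer $j<L$, called an \emph{edge}, has one successor, drawn independently and uniformly from layer $j+1$ and then fixed. The states of layer $L$ are \emph{exits}, and each is marked independently with probability $p$.

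Next come the $W+m$ probe states of the batch experiment. Either action leads from a marked exit to a uniform signal, and from an unmarked exit to a uniform decoy. At a probe state, action $a$ leads to the sink $aY$, where the label $Y$ is generated according to $\mathsf H_0$ or $\mathsf H_1$. The sinks $\pm1$ are absorbing, with $\tilde r=\pm(1-\gamma)\beta\tau$, and $\tilde r=0$ elsewhere. This uses at most $S$ states, and the unused ones are made absorbing.

Under both hypotheses $V^\pi=0$ away from the sinks. By \eqref{e-return}, $V^\star\le\beta\tau$ everywhere and $V^\star=V^\pi$ at the sinks, so the promise holds. Under $\mathsf H_0$ we have $A=0$, so $\pi=\pi^\star$.

\emph{The gap under $\mathsf H_1$.} For $v$ in layer $0$, let $X_v$ count the action sequences of length $L$ that lead from $v$ to a marked exit. If $X_v\ge1$, follow such a sequence, play $\sigma_x$ at the signal $x$ that is reached, and use $\pi$ elsewhere. By \eqref{e-return} and $L+2\le2\beta$,
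\[
V^\star(v)\ge\gamma^{L+2}\beta\tau-(L+1)\tau\log2\ge\tau\big(3-(L+2)/\beta\big)\ge\tau .
\]
Consider two distinct pairs of a starting state and an action sequence. They reach the same exit only if, in some layer, they use different edges with the same successor. This has probability at most $L/W$, so both reach marked exits with probability at most $p^2+pL/W$. The average $\bar X$ of the $X_v$ therefore satisfies
\[
\Expect\bar X=\kappa,\qquad \operatorname{Var}\bar X\le\frac{4^Lp(L+1)}{W}\le\frac{\kappa^2}{128},
\qquad\text{and also}\qquad \Expect\binom{X_v}{2}\le\kappa^2 .
\]
By Chebyshev's inequality, $\bar X\ge\kappa/2$ except with probability $1/32$. By Markov's inequality, the average of $\binom{X_v}{2}$ is at most $\kappa/4$ except with probability $4\kappa\le1/32$. Since $\one_{X_v\ge1}\ge X_v-\binom{X_v}{2}$, we get $\gap(\pi)\ge\tau\kappa/4\ge\epsilon$ with probability at least $15/16$. The acceptance probabilities of a correct tester under the two hypotheses must then differ by at least $1/3-1/16>1/4$.

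\emph{Removing adaptivity.} Draw independent uniform states $Z_{i,j}$ in layer $j$, for $1\le i\le n$ and $0\le j\le L$, and reveal the MDP as the tester explores it. Episode $i$ starts at $Z_{i,0}$. When it takes a previously unused edge into layer $j$, the successor of that edge is set to $Z_{i,j}$. The $l$th distinct exit visited is assigned the $l$th batch, and its $k$th visit uses the $k$th draw of that batch. If the batches are extended indefinitely, this simulation is exact under either hypothesis.

Join episodes $i$ and $i'$ if $Z_{i,j}=Z_{i',j}$ for some $j$. This graph does not depend on the tester or the hypothesis. We claim that the state of episode $i$ in layer $j$ equals $Z_{i',j}$ for some $i'$ in the component of $i$. The claim implies that episodes sharing a state in layer $j$ lie in one component. It is clear if $j=0$ or if the edge taken is new. Otherwise, take for $i'$ the episode that first used the edge. It shared a state with $i$ in layer $j-1$, so the claim follows by induction on $j$.

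Consequently, an exit can be visited more than $K$ times only if the graph contains a tree on $K+1$ episodes. For a fixed tree, with a layer assigned to each of its $K$ links, the required coincidences have probability $W^{-K}$. By Cayley's formula, the probability that such a tree exists is at most
\[
\binom{n}{K+1}(K+1)^{K-1}\left(\frac{L+1}{W}\right)^K\le en\left(\frac{enK}{W}\right)^K\le en2^{-K}\le\frac1{20}.
\]
Outside this event, the simulation reads only the first $K$ draws of at most $n$ batches. By Lemma~\ref{l-batch}, the two acceptance probabilities differ by at most $1/20+3/20<1/4$, so the tester is not correct.
\end{proof}

The first term in (a) dominates when $\Lambda\le S^{1/4}$. In that range the two bounds agree in $S$, $\epsilon$ and $e^\beta$, up to logarithms and polynomial factors in the horizon and the temperature. In particular, they locate the point at which testing stops being polynomially cheaper than learning.

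\begin{cor}\label{c-exponent}
Let $\pi$ be uniform on two actions, and fix $\tau>0$, $\epsilon\in(0,\tau/512]$ and $\theta>0$. If $\beta=\theta\log S$ and $1-\gamma=\beta^{-2}$, then as $S\to\infty$,
\[
N_\beta(\pi,\epsilon)=S^{\min\{1,\,(2+4\theta)/3\}+o(1)} .
\]
\end{cor}
\begin{proof}
Theorem~\ref{t-entropy} gives everything except the upper bound $S^{1+o(1)}$ for $\theta>1/4$. For that, restrict the mixtures of the two actions to a grid of $J$ points, and truncate time at $T$. Rewards are bounded and the binary entropy is H\"older continuous, so $J$ and $T$ polylogarithmic in $S$ change the optimal value by at most $\epsilon/8$. The result is an ordinary episodic MDP with $J$ actions and bounded rewards. With probability $0.9$, optimistic Q-learning has regret $O(\sqrt{T^5SJn\log(SJnT)})$ over $n$ episodes of such an MDP \cite[Theorem~1]{jin}. By this and Azuma's inequality, its average return over $S^{1+o(1)}$ episodes is within $\epsilon/4$ of $\Expect_\rho V^\star$ with probability $0.8$. Compare it with a Monte Carlo estimate of $\Expect_\rho V^\pi$.
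\end{proof}

The proof of Theorem~\ref{t-entropy}(b) uses entropy only through $D_\Omega(e_a,\pi_s)\le\tau\log2$, which every regularizer satisfies for some $\tau$. So the constant in Theorem~\ref{t-boundary} cannot be replaced by a polynomial in $1/(1-\gamma)$ uniformly in $S$, even for interior policies. We have not determined the exact power of the horizon in Theorem~\ref{t-entropy}. Our testers need only accept exactly optimal policies, and our lower bounds do not cover simulators that restart from a chosen state.

The entropy case of \eqref{e-source} also appears in \cite{mei}, and the linearized reward $\tilde r$ is studied in \cite{brek}. Learning a near-optimal policy with entropy regularization takes a number of samples linear in $S$, and sharp rates for a generative model are given in \cite{liu}. The closest sublinear result we know of estimates the optimal value of a linear contextual bandit \cite{kong}. We know of no earlier bounds for the testing problem studied here. In nonparametric regression, testing an inequality is known to be nearly as hard as estimation \cite{jn}.

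Several of the techniques are borrowed. Lemma~\ref{l-sign} is a one-sided variant of the moment-matching bound for support size in \cite{wy}. Hiding light elements among heavy ones goes back to \cite{batu,pv}, and for $K=1$ Lemma~\ref{l-batch} is essentially the closeness-testing lower bound of \cite{pv,cdvv}. The exponential change of variable in Theorem~\ref{t-entropy}(a) is that of \cite{todorov}. The batched form of the lemma and the maze are what extend the lower bound to adaptive exploration and produce the factor $e^{4\beta/3}$.

\appendix
\section{Proof of the one-sided lower bound}

We begin with two random variables whose low moments agree.

\begin{lem}\label{l-moments}
For every integer $k\ge1$ there are random variables $U,U'\in[0,9k^2]$ with the same first $k$ moments such that $U\ge1$, $\Prob(U'=0)\ge1/12$ and $\Expect U'\le67$.
\end{lem}
\begin{proof}
Let $\phi_j=\pi j/(3k)$ for $-3k<j\le3k$, where in this proof $\pi$ is the usual constant. Define
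\[
w(\phi)=\left(\frac{\sin(k\phi/2)}{\sin(\phi/2)}\right)^4,\qquad u(\phi)=9k^2\sin^2(\phi/2).
\]
These are nonnegative trigonometric polynomials of degrees $2k-2$ and $1$, and $w(0)=k^4$. We have $\sum_j(-1)^je^{\mathrm{i}q\phi_j}=0$ for all integers $|q|<3k$. So for $0\le l\le k$, the sums of $w(\phi_j)u(\phi_j)^l$ over odd $j$ and over even $j$ agree.

Let $U=u(\phi_j)$ for an odd $j$ drawn with probability proportional to $w(\phi_j)$, and define $U'$ in the same way with $j$ even. The normalizing constants agree, by the case $l=0$, and hence so do the first $k$ moments. For $j\ne0$ we have $u(\phi_j)\ge j^2$ and $w(\phi_j)\le81k^4/u(\phi_j)^2$. In particular $U\ge1$. With sums over nonzero even $j$, the normalizing constant lies between $k^4$ and $k^4(1+81\sum j^{-4})\le12k^4$. Therefore $\Prob(U'=0)\ge1/12$ and $\Expect U'\le81\sum j^{-2}\le67$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l-sign}]
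Let $k=\lceil\log_2b\rceil$ and $t=1/(200k)$. Draw $U_1,\dots,U_b$ independently, as copies of $U$ in the first case and of $U'$ in the second. Let $\lambda$ be proportional to the measure with weight $1$ at $(s,+1)$ and weight $U_s$ at $(s,-1)$. Then $g(s)=(1-U_s)/(1+U_s)$, so $g\le0$ in the first case. In the second case, at least $b/24$ of the $U_s$ vanish with probability $1-o(1)$, and $\sum_s(1+U_s)\le1360b$ with probability at least $19/20$. Together these give $\lambda(g(s)=1)\ge2^{-15}$.

Suppose we observe independent Poisson counts with mean $t$ at $(s,+1)$ and mean $tU_s$ at $(s,-1)$. Given $\lambda$ and the total count, the points listed in random order are independent samples from $\lambda$. The total is at least $tb/2$ with probability $1-o(1)$. A correct algorithm using at most $tb/2$ samples would therefore force the two laws of the counts to be at total variation distance at least $1/3-1/20-o(1)$.

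On the other hand, expand $e^{-z}z^y/y!$ in powers of $z$ and cancel the first $k$ moments. The two laws of the count at $(s,-1)$ are then at $\ell_1$ distance at most
\[
\sum_{l>k}\frac{2^l}{l!}\left|\Expect(tU)^l-\Expect(tU')^l\right|\le\sum_{l>k}\frac{(0.09k)^l}{l!}\le\sum_{l>k}4^{-l}\le b^{-2}.
\]
The counts are independent across states, so the joint laws are within $1/b$. This is a contradiction for large $b$.
\end{proof}

\section{Proof of the batch lower bound}

\begin{proof}[Proof of Lemma~\ref{l-batch}]
By \eqref{e-batch}, $m\le W/2$. Let $\mathbf x$ be the array of the $nK$ observed states. The joint law of $\mathbf x$ and the marks is the same under both hypotheses. The probability that some batch contains a state twice is at most $n\binom K2/m\le1/20$. Fix an $\mathbf x$ for which this does not happen.

Join two batches if they share a state. All batches in a connected component $\alpha$ have the same mark $\xi_\alpha\in\{0,1\}$. Suppose that $\alpha$ has $n_\alpha$ batches and $d_\alpha$ distinct states, and put $\eta_\alpha=Kn_\alpha-d_\alpha$. Then $\eta_\alpha=0$ if $n_\alpha=1$, and $\eta_\alpha\ge1$ otherwise.

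Suppose that under the marks $\xi$ the marked components contain $n_1$ batches and $d_1$ distinct states in total, and the unmarked ones $n_0$ and $d_0$. Writing $(z)_d$ for the falling factorial,
\[
\Prob(\mathbf x,\xi)=p^{n_1}(1-p)^{n_0}\,W^{-Kn_1}m^{-Kn_0}\,\frac{(W)_{d_1}(m)_{d_0}}{(W+m)_{d_0+d_1}} .
\]
Hence, given $\mathbf x$ and the marks of all other components, the odds that $\xi_\alpha=1$ are at most
\[
\left(\frac{p}{1-p}\right)^{n_\alpha}\left(\frac mW\right)^{Kn_\alpha}\left(\frac{W}{m-nK}\right)^{d_\alpha}
\le q_\alpha:=(4p)^{n_\alpha}\left(\frac mW\right)^{\eta_\alpha}.
\]
Here we used $d_\alpha\le Kn_\alpha$ and $(1-nK/m)^K\ge9/10$. By the chain rule, the conditional probability given $\mathbf x$ that all components in a set $I$ are marked is at most $\prod_{\alpha\in I}q_\alpha$.

Under $\mathsf H_0$ the labels are uniform. Under $\mathsf H_1$, given $\mathbf x$ and $\xi$, their density with respect to the uniform law is $\prod_{\alpha:\,\xi_\alpha=1}h_\alpha$. Here $h_\alpha=2^{\eta_\alpha}$ if equal states in $\alpha$ carry equal labels, and $h_\alpha=0$ otherwise. Under the uniform law the $h_\alpha$ are independent, with mean $1$ and second moment $2^{\eta_\alpha}$. Let $\xi,\xi'$ be independent draws of the marks given $\mathbf x$. The $\chi^2$-divergence between the two conditional laws of the labels satisfies
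\[
1+\chi^2=\Expect\prod_\alpha\big(1+(2^{\eta_\alpha}-1)\xi_\alpha\xi'_\alpha\big)
\le\prod_\alpha\big(1+(2^{\eta_\alpha}-1)q_\alpha^2\big),
\]
where the inequality follows by expanding the product over sets $I$ of components.

Only components with $n_\alpha\ge2$ contribute, and there are at most $n/2$ of them. For each,
\[
2^{\eta_\alpha}q_\alpha^2=(4p)^{2n_\alpha}(2m^2/W^2)^{\eta_\alpha}\le512p^4m^2/W^2 .
\]
So $\log(1+\chi^2)\le25600\,n^3K^4p^4/W^2\le0.0256$ by \eqref{e-batch}. The conditional total variation distance is therefore at most $\frac12\sqrt{\chi^2}<1/10$. Adding the probability $1/20$ of the excluded arrays gives $3/20$.
\end{proof}

\end{document}
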